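\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\eps}{\epsilon}
\newcommand{\h}{\tfrac12}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EV}{\mathrm{EV}}
\newcommand{\rf}{\mathrm{ref}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\one}{\texttt{ONE}\xspace}
\newcommand{\all}{\texttt{ALL}\xspace}
\newcommand{\propE}{Prop \texttt{E1}\xspace}
\newcommand{\propSI}{Prop \texttt{SI}\xspace}

\begin{document}

\title{On the Undecidability of Running-Average Calibration\\
in Single-Slot Ad Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simple way to calibrate click-through-rate (CTR) predictions is to
group ads into buckets and predict each bucket's running average of
clicks. In an auction these predictions also choose the ads that are
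observed. McMahan and Muralidharan asked whether repeated calibration
then converges, and whether its limit is efficient.

We show that no algorithm can answer this question for running
averages in single-slot auctions. The result concerns the actual random
process, with sampled queries and clicks, no forced exploration, and a
fixed prior (mean $1/2$, weight at least $40$). It is undecidable
whether the predictions converge to a calibrated, efficiency-maximizing
map with probability at least $0.99$, or fail to converge with
probability at least $0.99$. This holds with $27$ buckets and a fixed
set of ads and bids, even when the CTRs within each bucket are
arbitrarily close to one another. In contrast, the predictions converge
almost surely when those CTRs are equal, or when ads are selected by a
threshold. For calibration in exact batches, we show that deciding
convergence in single-slot auctions is PSPACE-complete.
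\end{abstract}

\section{Introduction}

A calibrated prediction agrees with the frequency of the events to which
it is assigned. With independent data, calibration is a matter of
counting: divide the examples into buckets and report each bucket's
average outcome. The law of large numbers does the rest.

In search advertising the data depend on the predictions. An auction
scores each candidate ad by its bid times its predicted click-through
rate (CTR), and only the ads it shows produce observations. A new
prediction for one bucket can therefore change the average observed in
every other bucket.

McMahan and Muralidharan~\cite{mm} introduced a model of this feedback.
They showed that recalibrating on the latest batch of data can cycle,
and that calibration can conflict with efficiency. They also showed that
the conflict disappears when bids and queries say nothing about CTRs
beyond what the bucket says. Their work invites two improvements. One
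could try to remove the cycles by keeping all past data. One could also
look for a weaker condition, ideally a test that recognizes exactly the
instances on which calibration succeeds. We show how far these
improvements can go.

\paragraph{Outline and Summary of Results}
Section~\ref{sec:model} defines the model and the running-average
procedure. Section~\ref{sec:all} shows that keeping all the data does
remove the cycles when every ad above a threshold is shown.

Section~\ref{sec:one} treats auctions that show one ad. There, deciding
whether the batch procedure converges is PSPACE-complete. Our main
result, Theorem~\ref{thm:main}, is that the running-average procedure
can carry out an arbitrary computation. For any fixed prior of mean
$1/2$ and integer weight at least $40$, we build instances with $27$
buckets on which it simulates a universal counter machine. With
probability at least $0.99$, sampling noise never causes an error. If
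the machine halts, the predictions converge to a calibrated and
efficient map. Otherwise they never converge, and the auction loses
value forever. If CTRs may range over $[0,1]$, it can lose all but an
arbitrarily small fraction of the value.

The construction stores numbers in buckets that the auction has stopped
showing. Such a bucket keeps its prediction exactly. Once it is shown
again, a bias in its prediction decays like $1/t$. On a logarithmic time
scale, a bucket is therefore a stopwatch that the other buckets can
start and stop.

Section~\ref{sec:cond} draws the consequences for sufficient conditions.
The condition of~\cite{mm} guarantees convergence, but allowing any
positive tolerance in it makes convergence undecidable. Even on the
convergent instances, the time needed to become efficient has no
computable bound.

\paragraph{Related Work}
Miscalibration caused by selection has been measured and corrected in
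advertising systems~\cite{fan,somani}. It is an instance of performative
prediction~\cite{perdomo}, where computing a stable point is
PPAD-complete~\cite{anagnostides}. That result concerns finding a fixed
point. In our instances an efficient fixed point is known in advance,
and the question is whether learning reaches it.

The closest dynamical results are those of Jehiel and
Satpathy~\cite{js}, who study a learner that values each category of
alternatives by its average observed payoff. They construct problems
with three categories on which the valuations almost surely approach a
cycle. Their learner makes logit choices and faces no bids, so our
theorem does not apply to it. The examples in~\cite{mm,js} show that
convergence can fail, but leave open whether failure can be recognized.

Turing completeness is known for piecewise-constant
flows~\cite{amp} and for replicator dynamics in games~\cite{afp}. These
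systems are noiseless, and persistent noise can make long-run behavior
computable~\cite{bgr}. Among random systems, constrained random
walks~\cite{gamarnik} and chemical reaction networks~\cite{scwb} can
simulate counter machines. They keep their counters as exact integer
coordinates of the state, whereas our memory consists of averages of
random clicks. We take from~\cite{scwb} the idea of making error
probabilities summable over an unbounded computation. Encoding counters
by durations that are doubled and compared comes from the theory of
stopwatch automata~\cite{hkpv}. Our last step, which adjusts efficiency
without affecting calibration, adapts the mirrored queries
of~\cite[Sec.~5.2]{mm}.

\section{Problem Formalization}\label{sec:model}

We use the model of~\cite{mm}. An instance has a finite set of queries
with a probability distribution, and a finite set of ads. Ad $i$ is a
candidate on one query $q_i$. It has a CTR $p_i$, a bid $b_i>0$, and a
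raw prediction $z_i$, which takes one of $K$ values and which we call
its \emph{bucket}. All numbers are rational. A prediction map $f$
assigns a number in $[0,1]$ to each bucket, and gives ad $i$ the
\emph{score} $b_if(z_i)$. There are two selection mechanisms.
\begin{description}
\item[\one:] A candidate of highest score is shown, with ties broken
uniformly.
\item[\all:] Every candidate with score at least $1$ is shown.
\end{description}

\paragraph{Calibration and Efficiency}
Let $\E_f[p\mid z]$ be the average CTR of the impressions that bucket
$z$ receives under $f$. The map $f$ is \emph{self-calibrated} if
$f(z)=\E_f[p\mid z]$ for every bucket that is shown. Under \one, the
efficiency $\EV(f)$ is the expected value of $p_ib_i$ for the ad shown
on a random query. A map is \emph{nice} if it is self-calibrated and
maximizes $\EV$ over all maps.

\paragraph{Calibration Procedures}
\emph{Batch calibration}, defined in~\cite{mm}, iterates the operator
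$T$ that replaces $f(z)$ by $\E_f[p\mid z]$ whenever the latter is
defined. It uses exact expectations and discards earlier batches.

\emph{Running calibration} uses the observed clicks and discards
nothing. In round $t+1$ a query is drawn independently, the auction is
run with $f_t$, and each ad shown is clicked with probability equal to
its CTR. If bucket $z$ has received $N_t(z)$ impressions and $C_t(z)$
clicks in the first $t$ rounds, then
\[
 f_t(z)=\frac{w/2+C_t(z)}{w+N_t(z)},
\]
where $w>0$ is a fixed prior weight. With $n_t(z)=w+N_t(z)$ and the
\emph{excess clicks} $X_t(z)=C_t(z)-N_t(z)/2$, this reads
$f_t(z)=\h+X_t(z)/n_t(z)$.

\paragraph{Questions}
Questions Q1--Q4 of~\cite{mm} concern efficient maps and the fixed
points of $T$. We continue the list with three questions about
convergence.
\begin{description}
\item[Q5] How hard is it to decide whether batch calibration converges?
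\item[Q6] Does running calibration always converge? If not, can we
decide when it does?
\item[Q7] When it converges to a nice map, can we bound the time until
the auction is efficient?
\end{description}

\section{Mechanism \all: Running Averages Converge}\label{sec:all}

Under \all the buckets do not interact. Each coordinate of $T$ takes at
most one new value per ad, so Q5 can be answered in polynomial time by
simulation. Batch calibration can cycle with only two ads~\cite{mm}.
Running calibration cannot, by a crossing argument familiar from
two-color urns~\cite{hls}.

\begin{theorem}\label{thm:all}
Under \all, running calibration converges almost surely on every
instance.
\end{theorem}

\begin{proof}
Fix a bucket $z$ and drop it from the notation. The thresholds $1/b_i$
cut $[0,1]$ into finitely many intervals, on each of which
$g=\E_f[p\mid z]$ is constant or undefined. If $N_t$ stays bounded then
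$f_t$ is eventually constant, so suppose $N_t\to\infty$. Let $M_t$ be
the sum, over the first $t$ rounds, of the bucket's clicks minus the
current $g$ times its impressions. Indexed by the rounds in which the
bucket is shown, this is a martingale with bounded increments. Hence
$M_t=o(n_t)$ almost surely.

The steps of $f_t$ tend to zero. If $f_t$ does not converge, it crosses
some interval $[u,u']$ with $u<u'$ infinitely often in both directions.
We may choose the interval so that $g$ is constant on it and
$g\notin[u,u']$; here $g$ is defined, since otherwise $f_t$ would stop
there. Suppose $g<u$. There are arbitrarily late times $s<t$ with
$f_s=u+o(1)$ and $f_t=u'-o(1)$, between which the prediction stays in
$[u,u']$. Then
\[
 M_t-M_s=n_t(f_t-g)-n_s(f_s-g)\ge n_t(f_t-f_s),
\]
contradicting $M_t=o(n_t)$. If $g>u'$, use downward crossings.
\end{proof}

\section{Mechanism \one: Calibration Can Compute}\label{sec:one}

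A two-counter machine has three kinds of instruction: increment a
counter and jump; test a counter, decrement it if it is positive, and
jump according to the test; and halt. By Minsky~\cite{minsky}, there is
such a machine for which it is undecidable, given $k$, whether it halts
from the counter values $(k,0)$. Fix this machine, and let
$\ell(k)\le\infty$ be the number of instructions it executes before
halting.

\begin{theorem}\label{thm:main}
Fix an integer $w\ge40$ and rationals $0<\sigma\le\h$ and $\delta>0$.
There are a map $f^*$, and instances $I_k$ and times $t^*_k$ computable
from $k$, with the following properties under \one.
\begin{enumerate}
\item[(a)] All $I_k$ have the same $27$ buckets, queries, ads and bids.
They differ only in two CTRs and two query probabilities. In every
$I_k$ the map $f^*$ is nice, and $|p_i-f^*(z_i)|\le\sigma$ for every ad.
\item[(b)] With probability at least $0.99$, running calibration on
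$I_k$ behaves as follows. If $\ell(k)<\infty$, then $f_t\to f^*$ and
$\EV(f_t)=\EV(f^*)$ for all large $t$. If $\ell(k)=\infty$, then $f_t$
does not converge. In both cases,
\begin{equation}\label{eq:loss}
 \EV(f_t)\le\Bigl(\frac{1-2\sigma}{1+2\sigma}+\delta\Bigr)\EV(f^*)
 \qquad\text{for } t^*_k\le t\le t^*_k+\ell(k).
\end{equation}
\end{enumerate}
\end{theorem}

We first show how a bucket can respond to the predictions of other
buckets, which already answers Q5. We then build a finite controller and
a memory, and adjust efficiency last.

\subsection{Sensing Other Buckets}

Our queries have at most one ad per bucket. We may therefore break ties
by a uniformly random \emph{priority order} on the buckets, drawn at the
start of each round. One ad \emph{beats} another if it has a higher
score, or the same score and higher priority.

For a small $\eps>0$, write
\[
 f(z)=\h+\eps x(z),\qquad \lambda(u)=1+2\eps u,\qquad \eta=10^{-3}.
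\]
An ad of bucket $z$ with bid $1/\lambda(u)$ has score
\begin{equation}\label{eq:score}
 \h+\eps\,\frac{x(z)-u}{\lambda(u)} .
\end{equation}

Fix a reference bucket $\rf$, and an observing bucket $z$ with a grid
$u_0<\dots<u_m$ of spacing $\eta$. Let $J$ be a set of further buckets,
each with a finite set of thresholds $\Theta_j$. Assume that $\lambda$
lies in $[0.9,1.1]$ on the grid and at $\pm\eta$, and in $[0.9,2]$ on
the thresholds. A \emph{reading} $r$ consists of
$r_z\in\{u_0,\dots,u_{m-1}\}$ and $r_j\in\Theta_j\cup\{\infty\}$ for
$j\in J$.

\begin{lemma}\label{lem:sense}
Let $F$ be a rational-valued function of readings, and let $\mu,\nu>0$
be rational. For small $\eps$ there are
$2m\prod_{j\in J}(|\Theta_j|+1)$ \emph{sensing queries}, each of
probability $\mu$, with the following properties.
\begin{enumerate}
\item[(a)] Each has an ad of $\rf$ with bid at least $1$. The ads of
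$j\in J$ have bids $1/\lambda(\theta)$ with $\theta\in\Theta_j$. The ads
of $z$ have CTR $\h+O(\eps\nu/\mu)$, with a constant depending on $F$,
and all other ads have CTR $\h$.
\item[(b)] Given a positive map $f$ and a priority order, these queries
contribute to the expected increment of $X(z)$ either $0$, or
$\eps\nu F(r)$ for a reading $r$ that we say $z$ \emph{takes}. In the
latter case $r_j\le\theta$ whenever $f(j)/\lambda(\theta)<f(\rf)$.
\item[(c)] If $|x(\rf)|\le\eta$ and $u_0+\h\le x(z)\le u_m-\h$, then $z$
takes a reading, and $|r_z-x(z)|\le5\eta$. For $\theta\in\Theta_j$, we
have $r_j\le\theta$ if $x(j)<\theta-5\eta$, and $r_j>\theta$ if
$x(j)>\theta+5\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The constant $1$ and the indicators $\mathbf1[r_j\le\theta]$,
$\theta\in\Theta_j$, form a basis for the functions of $r_j$. So, for
$r_z=u_i$, we can write
\[
 F(r)=\sum_A c_{i,A}\prod_{(j,\theta)\in A}\mathbf1[r_j\le\theta],
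\]
where $A$ ranges over the choices of at most one threshold for each
$j\in J$. For each $(i,A)$ make two queries. Both have an ad of $z$ with
bid $1/\lambda(u_i)$ and, for each $(j,\theta)\in A$, an ad of $j$ with
bid $1/\lambda(\theta)$. The ad of $\rf$ bids $1$ in the first query and
$\lambda(u_{i+1})/\lambda(u_i)$ in the second. The ad of $z$ has CTR
$\h+\eps\nu c_{i,A}/\mu$ in the first and $\h-\eps\nu c_{i,A}/\mu$ in
the second.

Let $U_i$ indicate that $z$ with bid $1/\lambda(u_i)$ beats $\rf$ with
bid $1$. Let $V_{i,j,\theta}$ indicate that it beats $j$ with bid
$1/\lambda(\theta)$. In the second query, $z$ beats $\rf$ exactly when
$U_{i+1}=1$. The total contribution is therefore
\[
 \eps\nu\sum_{i<m}(U_i-U_{i+1})
 \sum_A c_{i,A}\prod_{(j,\theta)\in A}V_{i,j,\theta}.
\]
Since $U_i$ is nonincreasing, at most one $i$ has $U_i-U_{i+1}=1$. If
there is one, put $r_z=u_i$, and let $r_j$ be the least $\theta$ with
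$V_{i,j,\theta}=1$, or $\infty$ if there is none. Since
$V_{i,j,\theta}$ is nondecreasing in $\theta$, the contribution is
$\eps\nu F(r)$. The score $\xi=f(z)/\lambda(u_i)$ satisfies
\[
 f(\rf)\le\xi\le f(\rf)\lambda(u_{i+1})/\lambda(u_i),
\]
and the first inequality gives the rest of (b).

Under the hypotheses of (c), Eq.~\eqref{eq:score} gives $U_0=1$ and
$U_m=0$, so a reading is taken. The last display gives
$|\xi-\h|\le2.3\eps\eta$. Thus $\xi\lambda(u)$ is within $5\eps\eta$ of
$\h+\eps u$ for every grid point or threshold $u$. This proves (c),
because $f(z)=\xi\lambda(u_i)$ and $V_{i,j,\theta}$ compares $f(j)$ with
$\xi\lambda(\theta)$.
\end{proof}

If $\Theta_j$ is itself a grid of spacing $\eta$ that extends at least
$\h$ beyond $x(j)$ on both sides, then (c) gives
$|r_j-x(j)|\le6\eta$.

\paragraph{Q5: Batch calibration}
Under $T$, all buckets update at once, so sensing alone simulates a
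cellular automaton.

\begin{theorem}\label{thm:batch}
Under \one, deciding whether batch calibration converges, given an
instance and an initial map, is PSPACE-complete. For every fixed
$\sigma>0$, this holds with at most four ads per query and all CTRs
within $\sigma$ of $\h$. The number of buckets is part of the input.
\end{theorem}

\begin{proof}
Each entry of an iterate is an initial value or the average CTR of an
allocation, and so has polynomial length. Convergence is thus the same
as reaching a fixed point, which can be tested by simulation in
polynomial space.

For hardness, fix a linear-space machine that decides a PSPACE-complete
language. Its configurations are strings in $\{1,\dots,A\}^m$, and the
next symbol of a cell is determined by that cell and its neighbors.
Change the rule so that acceptance creates a symbol $0$ that spreads to
all cells, while rejection makes a cell alternate between two symbols
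forever.

Use one bucket per cell, together with $\rf$. Each cell has a query of
probability $\nu=1/(2m)$ on which it is the only candidate, with CTR
$\h$. It senses its neighbors on grids covering $[-1,A+1]$, and $F$ is
the rule applied to the rounded reading. The $O(m)$ sensing queries
share probability $\nu/(10A)$. The remaining probability goes to a query
showing $\rf$ with CTR $\h$. An inverse polynomial $\eps$ keeps all CTRs
within $\sigma$ of $\h$.

Start with $x$ equal to the initial configuration and $x(\rf)=0$. The
latter never changes. If $x$ is within $0.1$ of a configuration, all
readings round to that configuration. A cell is shown with some
probability $\pi\in[\nu,\nu+\nu/(10A)]$, so its new coordinate
$F\nu/\pi$ is within $0.1$ of its next symbol $F$. Acceptance leads to
the fixed point $x=0$, and rejection prevents convergence.
\end{proof}

\subsection{The Construction}

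The instances of Theorem~\ref{thm:main} have the reference bucket $\rf$,
a \emph{starter} $\st$, a \emph{probe} $h$, five \emph{registers}
$a_0,\dots,a_4$, and $19$ \emph{controller} buckets. Three controller
buckets form an \emph{address}. The other sixteen are \emph{gates}: a
run gate, a charge gate and a read gate for each register, and a charge
gate for the probe. Gate $g$ has an open value $o_g$ and a closed value
$o_g+1$, where $o_g=0$ for run gates and $o_g=-1$ for the others.

Informally, a register stores a \emph{depth} $d$ by having
$x(a)\approx2^{-d}/10$. Charging raises $x(a)$ to a constant. Running
dilutes it with impressions of CTR $\h$, so the depth grows like
$\log_2t$. To read a register, we charge the probe and let it decay.
When the probe falls below the register, the register starts to win a
query with higher CTR, and rises far enough for the controller to see
it. Reading depth $d$ thus multiplies time by about $2^d$, and any
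register that runs in the meantime records this duration.

\paragraph{Operations}
A \emph{state} of the controller specifies which gates are open. It is
\emph{idle} if none are. For disjoint sets of registers $S_1,\dots,S_m$
and $W$, with $m\le2$ and $1\le|S_i|\le2$, the operation
$(S_1,\dots,S_m\to W)$ leads from one idle state to another through the
following states.
\begin{enumerate}
\item Open the charge and run gates of $W$.
\item For $i=1,\dots,m$, keeping the run gates of $W$ open:
 \begin{enumerate}
 \item open the charge gate of the probe;
 \item open the read gates of $S_i$, wait until a register of $S_i$ is
 read as high (defined below), and branch according to which one it is.
 \end{enumerate}
\end{enumerate}
In each state, the gates not mentioned are closed. To \emph{double}
$a_j$, perform $(\{a_j\}\to\{a_3,a_4\})$ and then
$(\{a_3\},\{a_4\}\to\{a_j\})$. To \emph{test} $a_j$, perform
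$(\{a_0,a_j\}\to\{a_3\})$ and then $(\{a_3\}\to\{a\})$, where $a$ is the
register that was read as high.

\paragraph{The Control Program}
We represent counter values $(k_1,k_2)$, at a scale $\Lambda$, by the
\emph{ideal depths}
\[
 2\Lambda,\qquad4^{k_1}\Lambda,\qquad4^{k_2}\Lambda
\]
of $a_0,a_1,a_2$. To increment counter $j$, double $a_j$ twice. To
decrement it, double each of the other two registers twice, which
multiplies $\Lambda$ by $4$. To test it, test $a_j$, and declare the
counter zero if $a_j$ was the register read as high. After each
instruction, double all three registers, which doubles $\Lambda$.

This turns the counter machine into a finite graph of states, starting
at an idle state. Halting leads, by a single transition, to a final
state in which exactly the run gates are open. By inserting idle states
we may assume that all in-degrees and out-degrees are at most two.

We draw this graph in $\Z^3$ with internally disjoint lattice paths.
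Place the states at $(10i,0,0)$ for $i\ge0$, with the final state at the
origin. Give each end of each transition its own horizontal neighbor of
the state. The $e$th transition steps to the first of its two neighbors,
climbs to height $e$, crosses that plane while avoiding the other
vertical columns, descends, and steps to its destination. All paths
except the one into the final state can keep their first coordinate at
least $1$.

Now append the sixteen gate values as further coordinates. After the
first step of each path, change the gates that differ between its two
states, one at a time. We obtain a directed graph $\Gamma$ in $\Z^{19}$
whose edges are unit steps. The final vertex is the origin. Let $v^0$ be
the initial vertex, and let $B$ bound all coordinates in absolute value.
Distances below are in the maximum norm.

\paragraph{Targets}
Each controller bucket senses the other controller buckets, the
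registers and the starter. Each controller bucket has its own grid of
spacing $\eta$ covering $[-B-1,B+1]$, which also serves as its set of
thresholds. Each register has one threshold in $[0.04,0.06]$. We take
these sets pairwise disjoint and not containing $0$.

The starter has one threshold $\theta$, given by
$1/\lambda(\theta)=\beta$. Here $\beta\in(\h,\frac23)$ is a rational for
which none of the numbers
\begin{equation}\label{eq:starter}
 \beta\,\frac{w/2+n}{w+n},\qquad n=0,1,\dots
\end{equation}
equals $\h$. These numbers increase to $\beta$, so they are bounded away
from $\h$. A register or the starter is read as \emph{high} if its
reading is $\infty$, and as \emph{low} otherwise.

An edge leaving a waiting state is \emph{enabled} by a reading if the
corresponding register is read as high. All other edges are always
enabled. Let $\hat x$ be the controller part of a reading. If the
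starter is read as low, or $\hat x$ has an infinite entry, the
\emph{target} of the reading is $v^0$. Otherwise it is defined as
follows, with any ties resolved arbitrarily.
\begin{enumerate}
\item[(T1)] Suppose $\hat x$ is within $0.2$ of a vertex $v$. If
$\hat x$ is within $0.05$ of an enabled edge $(v,v')$, the target is
$v'$. If not, it is $v$.
\item[(T2)] If $\hat x$ is not within $0.2$ of a vertex, the target is
the head of the nearest edge.
\end{enumerate}
For controller bucket $z$, we apply Lemma~\ref{lem:sense} with
$\nu=1/50$ and with $F$ equal to coordinate $z$ of the target minus
$v^0(z)$. We then change the CTR of the starter's ads in these queries
to $1$.

\paragraph{The Queries}
Table~\ref{tab:queries} defines the \emph{base instance} for input $k$.
For a large integer $L$, its parameters are
\[
 (D_0,\dots,D_4)=(2L,\,4^kL,\,L,\,L,\,L),\qquad
 t^*_k=2^{3\cdot4^{k+1}L},\qquad p^+=\h+\eps/10 .
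\]

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Query & Probability & Ads, as (bucket, CTR, bid)\\
\hline
solo, each controller $z$ & $\nu$ & $(z,\h+\eps v^0(z),1)$\\
solo, probe & $\nu$ & $(h,\h,1)$\\
solo, starter & $1/(1000\,t^*_k)$ & $(\st,1,1)$\\
solo, reference & the rest & $(\rf,\h,1)$\\
\hline
run, each register $a$ & $\rho$ & $(a,\h,1)$, run gate\\
charge, each register $a$ & $\rho$ & $(a,p^+,1)$, charge gate\\
charge, probe & $\rho$ & $(h,p^+,1)$, charge gate\\
read, each register $a$ & $\rho$ & $(a,p^+,1)$, $(h,\h,1)$, read gate\\
warm-up, each $a_j$ & $\rho$ &
 $(a_j,\h+\eps2^{-D_j}/10,1)$, $(\st,1,\beta)$\\
payoff & $\rho$ & $(\rf,\h,1)$, $(z^1,\h,1/\lambda(\h))$\\
\hline
sensing & $\rho^2$ in total & as described, all equally likely\\
\hline
\end{tabular}
\caption{The base instance. The ad of gate $g$ is
$(g,\h,1/\lambda(o_g+\h))$, and $z^1$ is the first address bucket.}
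\label{tab:queries}
\end{table}

Let $f^*(\st)=1$ and $f^*(z)=\h$ for all other buckets. We choose the
constants in the following order, independently of $k$. First take
$\rho$ with $23\rho B/\nu\le\eta/2$. This leaves probability at least
$\h$ for the solo query of $\rf$.

Next take $\eps$ so small that Lemma~\ref{lem:sense} applies, that every
CTR is within $\sigma/4$ of its bucket's value under $f^*$, and that
$\eps(B+2)$ is much smaller than the distance from $\h$ to the
numbers~\eqref{eq:starter}. We also avoid the finitely many $\eps$ with
$\lambda(u_{i+1})\lambda(\theta)=\lambda(u_i)$ for some grid step and
some threshold of a controller bucket or register. The bids within each
sensing query are then distinct.

The integer $L$ is chosen last. Constants hidden in $O$, $\Omega$ and
$\Theta$ may depend on the earlier choices, but not on $L$, $k$ or time.

\subsection{Noise and the Start of the Computation}

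Given the history up to time $t$ and the next priority order, write the
expected increment of $X(z)$, for a controller bucket $z$, as
$\eps\nu\Phi_t(z)$. By construction, $\Phi_t(z)$ is coordinate $z$ of
the target of the reading that $z$ takes, or $v^0(z)$ if it takes none.
Define
\[
 y_t=\frac1t\sum_{s<t}\Phi_s\in[-B,B]^{19}.
\]
For a register or the probe, let $G_t(a)$ be the sum of
$10(p-\h)/\eps$ over its impressions so far, where $p$ is the CTR of the
ad shown. Each term lies in $[0,1]$. Put $\phi_t(a)=G_t(a)/n_t(a)$.
Finally, let $t_0$ be the first time at which $\beta f_t(\st)>\h$.

\begin{lemma}\label{lem:noise}
There is a constant $t_1$ such that, for large $L$, the following hold
together with probability at least $0.99$.
\begin{enumerate}
\item[(a)] For $t\ge t_1$, the number of occurrences of each query up to
time $t$ is within $t^{0.55}$ of its mean.
\item[(b)] For $t\ge t_1$, we have $|x_t(\rf)|\le\eta$, and each
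register and the probe satisfies
$|x_t(a)-\phi_t(a)/10|\le n_t(a)^{-0.45}/\eps\le\eta$.
\item[(c)] For $t\ge t_1$, the controller part of $x_t$ is within $\eta$
of $y_t$, and every controller bucket takes a reading with $\hat x$
within $0.01$ of $y_t$.
\item[(d)] We have $t_1\le t^*_k<t_0<\infty$, and $y_t=v^0$ for
$1\le t\le t_0$. Before $t_0$ the registers win all warm-up queries.
From $t_0$ on, the starter wins them and is read as high.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider three families of martingales: the centered count of each
query; $X_t(z)-\eps\nu ty_t(z)$ for each controller bucket; and, for
each bucket, the sum of click minus CTR over its first $n$ impressions.
The last kind is indexed by $n$, and stops if the impressions do. All
increments are bounded by $1$, so Azuma's inequality gives
$\Pr(|M_n|>n^{0.55})\le2\exp(-n^{0.1}/2)$ for each of them. The number
of martingales is a constant. Hence there is a constant $n_*$ such that,
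with probability at least $0.999$, they all satisfy $|M_n|\le n^{0.55}$
for all $n\ge n_*$.

All ads of $\rf$ and of the registers have CTR at least $\h$. Such a
bucket can reach a prediction of $\frac13$ or less only if its click
martingale reaches $M_n\le-(w+n)/6$. By Hoeffding's lemma,
$\exp(-\frac43M_n-\frac29n)$ is a supermartingale, so this has
probability at most $e^{-2w/9}$. For the six buckets together this is
below $0.001$. Also, the starter's solo query occurs in the first
$t^*_k$ rounds with probability at most $0.001$. Assume from now on that
none of these three failures occurs. Part (a) is immediate.

Until it is first shown, the starter has score $\beta/2<\frac13$ on
every query other than its solo query. Each such query has an ad of
$\rf$ or of a register with bid at least $1$. So the starter is not
shown in the first $t^*_k$ rounds, and the registers win all warm-up
queries in that period. Take $t_1$ large, and then $L$ so large that
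$t^*_k\ge t_1$. By time $t_1$, the solo and warm-up queries have given
every bucket other than the starter more than any prescribed constant
number of impressions. This gives (b).

A controller bucket wins its solo query, and the queries with more than
one ad have total probability at most $23\rho$. Hence
$\nu-o(1)\le n_t(z)/t\le\nu+23\rho+o(1)$, and
\begin{equation}\label{eq:xy}
 x_t(z)=\frac{\nu t}{n_t(z)}\,y_t(z)+O(t^{-0.45}).
\end{equation}
Our choice of $\rho$ and Lemma~\ref{lem:sense}(c) give (c).

The starter is always clicked, and by (a) it is shown infinitely often.
So $\beta f_t(\st)$ runs through the numbers~\eqref{eq:starter}, and
$t^*_k<t_0<\infty$. For $t\le t^*_k$, any reading finds it low, by
Lemma~\ref{lem:sense}(b). Afterwards (b) and (c) apply. By our choice of
$\eps$, the starter is then read as high, and wins the warm-up queries,
exactly when $t\ge t_0$. In particular $\Phi_t=v^0$ for $t<t_0$.
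\end{proof}

The rest of the analysis is deterministic, and assumes the conclusions
of Lemma~\ref{lem:noise}. Call a gate \emph{open} or \emph{closed} at
time $t$ if $x_t(g)$ is within $\frac14$ of the corresponding value.
Parts (a)--(c), Lemma~\ref{lem:sense} and Eq.~\eqref{eq:score} give the
following facts from time $t_1$ on, if $t_1$ was taken large enough.
\begin{enumerate}
\item[(F1)] A closed gate wins the query it guards. An open gate loses
it.
\item[(F2)] A register with $\phi\le0.2$ is read as low, and $\rf$ beats
it on every sensing query in which it appears. A register with
$\phi\ge0.7$ is read as high.
\item[(F3)] A query of probability $\rho$ occurs $\Omega(t)$ times
between times $s$ and $t$ whenever $t\ge1.5s$.
\end{enumerate}

We say that register $a$ \emph{holds depth} $d\ge4$ if
\[
 \phi_t(a)=2^{-d}\qquad\text{and}\qquad n_t(a)\ge2^{2.5d}.
\]
The second condition bounds the noise in $x_t(a)$ by $O(2^{-1.125d})$,
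which for large $d$ is far below the stored signal. From time $t_0$ on,
a register that holds a depth receives no impressions while its three
gates are closed, so it keeps that depth exactly.

The warm-up queries load the input. All gates are closed between $t_1$
and $t_0$, so $n_{t_0}(a_j)=\Theta(t_0)$ and
$G_{t_0}(a_j)=\Theta(t_02^{-D_j})+O(t_1)$, where the last term is
nonnegative. Since $t_0\ge2^{3D_j}$, register $a_j$ holds depth
$D_j+O(1)$ at time $t_0$.

\subsection{The Controller Follows Its Graph}

The controller \emph{arrives} at a vertex $v$ at time $\tau$ if $y_\tau$
is within $0.21$ of $v$ and within $0.06$ of an edge into $v$. We also
say that it arrives at $v^0$ at time $t_0$. Different controller buckets
may take different readings in the same round. The use of unit steps
makes this harmless.

\begin{lemma}\label{lem:control}
Suppose the controller arrives at $v$ at time $\tau\ge t_0$. For an edge
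$(v,v')$, let $\tau'\le\infty$ be the first later time at which $y$ is
within $0.21$ of $v'$, and call $[\tau,\tau')$ the \emph{stage} of $v$.
Suppose no reading in this stage enables another edge out of $v$.
\begin{enumerate}
\item[(a)] Throughout the stage, $y_t$ is within $0.21$ of the segment
$[v,v']$.
\item[(b)] If $\tau'<\infty$, the controller arrives at $v'$ at time
$\tau'\ge1.5\tau$, and some reading in the stage enabled $(v,v')$.
\item[(c)] If all readings in the stage from time $t'$ on enable
$(v,v')$, then $\tau'\le36\max(\tau,t')$.
\end{enumerate}
If instead $v$ is the final vertex, then $y_t$ stays within $0.21$ of
the origin and tends to it.
\end{lemma}

\begin{proof}
Consider a point within $0.07$ of a unit lattice edge and more than
$0.2$ from both its ends. Its coordinate along the edge is more than
$0.2$ from every integer. It is therefore more than $0.2$ from every
vertex and every other edge, and (T2) selects the head of this edge.

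As long as all targets are $v$, the point $y_t$ moves toward $v$. It
stays within $0.21$ of $v$ and within $0.06$ of the incoming edge; in
the initial case it stays at $v^0$. By the observation above, the first
different target must come from (T1). At that moment $(v,v')$ is enabled
and $y_t$ is within $0.06$ of $[v,v']$.

While $y_t$ is within $0.06$ of $[v,v']$ and $t<\tau'$, every reading is
more than $0.2$ from $v'$, so every target is $v$ or $v'$. These two
vertices differ in only one coordinate, and hence $\Phi_t\in\{v,v'\}$.
By convexity $y_t$ remains within $0.06$ of $[v,v']$ up to time $\tau'$.

It follows that for $\tau\le t\le\tau'$,
\[
 y_t=\frac\tau t\,y_\tau+\Bigl(1-\frac\tau t\Bigr)\bar v_t
 \qquad\text{for some }\bar v_t\in[v,v'].
\]
This proves (a). It also gives $0.58\le1.21(1-\tau/\tau')$, which
completes (b). For $t\ge6\tau$, all readings are within $0.045$ of the
edge. So in (c) every target is $v'$ from time $t''=\max(6\tau,t')$ on.
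The distance to $v'$ is then at most $1.21t''/t$, which is below $0.21$
at $t=6t''$. At the final vertex no edge is ever enabled, so all targets
are the origin.
\end{proof}

The proof uses the hypothesis on other edges only up to the time under
consideration. Edges leaving a state change only the address, so during
the stage of a state all gates are as that state prescribes. Along a
transition, any gate on which the two states agree keeps its position.
Every stage that does not wait, and hence every transition, multiplies
time by a bounded factor.

\subsection{The Registers Keep Time}

An operation starts and ends when the controller arrives at its first
and last idle states.

\begin{lemma}\label{lem:op}
There are constants $C$ and $d_0$ with the following property. Suppose
$(S_1,\dots,S_m\to W)$ starts at time $s\ge t_0$, and every register in
the sets $S_i$ holds a depth of at least $d_0$. Let $d_i$ be the least
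depth in $S_i$, and suppose that any other register in $S_i$ is deeper
by at least $d_0$. Let $D=\sum_{i=1}^m d_i$, and suppose
$s\ge2^{1.6D}$.

Then the operation takes the branch of the shallowest register of each
$S_i$, and ends at time $\Theta(s2^D)$. At that time every register of
$W$ holds a depth within $C$ of $D$. Apart from $W$ and these shallowest
registers, every register that held a depth still holds the same depth.
\end{lemma}

\begin{proof}
We first analyze one read. Let $s_i$ be the start of the stage that
charges the probe. By (F1) and (F3), $G(h)=\Omega(s_i)$ from the end of
that stage on, and the read gates of $S_i$ are closed until then. The
waiting stage begins at time $O(s_i)$. The probe's charge gate is closed
throughout the waiting stage, so $G(h)=O(s_i)$ there. Its solo query
gives $n_t(h)=\Theta(t)$.

Let $a\in S_i$ hold depth $d$. Since $t+w\ge n_t(a)\ge2^{2.5d}$, the
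noise terms in Lemma~\ref{lem:noise}(b) for both $a$ and $h$ are
$O(2^{-1.125d})$. For large $d_0$ they are below $0.01\cdot2^{-d}$.
There are thus constants $c_1,c_2>0$ for which the next two statements
hold.

\emph{Up to time $c_1s_i2^d$, register $a$ receives no impression and is
read as low.} Once the probe is charged, and up to this time, we have
$x_t(h)>0.11\cdot2^{-d}\ge x_t(a)$. So the probe beats $a$ on the read
query, whatever the position of the read gate. The other gates of $a$
are closed, and (F2) covers the sensing queries.

\emph{From time $t'=c_2s_i2^d$ to the end of the waiting stage, $a$ wins
every occurrence of its read query.} In this period
$x_t(h)<0.09\cdot2^{-d}$. Since the start of the operation, $a$ can have
won only read and sensing queries. A read impression does not decrease
$\phi(a)$. A sensing impression requires $\phi(a)>0.2$, and leaves
$\phi(a)>0.1$. Hence $\phi_t(a)\ge2^{-d}$ and
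$x_t(a)\ge0.09\cdot2^{-d}$, as required.

For $t\ge t'$ in the waiting stage, Lemma~\ref{lem:noise}(a) now gives
\[
 G_t(a)\ge\rho(t-t')-2t^{0.55},\qquad
 n_t(a)-G_t(a)\le w+t'+\rho^2t+O(t^{0.55}).
\]
Once $t$ exceeds a large constant multiple of $t'$, the first quantity
is at least $\rho t/2$ and the second is at most $\rho t/10$. Then
$\phi_t(a)\ge0.7$, and every reading finds $a$ high.

Apply this to the shallowest register. No other branch can be enabled
before time $c_1s_i2^{d_i+d_0}$. For large $d_0$,
Lemma~\ref{lem:control}(c) shows that the controller takes the correct
branch and reaches the next state at time $O(s_i2^{d_i})$, which is
earlier. The read gates are then closed, and the deeper register has not
been touched. By Lemma~\ref{lem:control}(b), the waiting stage cannot
end before $c_1s_i2^{d_i}$. So the read multiplies time by
$\Theta(2^{d_i})$, and the operation ends at a time $e=\Theta(s2^D)$.

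Now let $a\in W$, with arbitrary earlier contents. Its charging stage
gives $G(a)=\Omega(s)$. After time $O(s)$ it receives only impressions
of CTR $\h$, so $G_e(a)=\Theta(s)$. Its run gate is open throughout the
last waiting stage, which ends at time $\Omega(e)$, so
$n_e(a)=\Theta(e)$. Therefore $\phi_e(a)=\Theta(2^{-D})$, which defines
$C$. Moreover $n_e(a)=\Omega(2^{2.6D})\ge2^{2.5(D+C)}$ for large $d_0$,
so $a$ holds its new depth. All remaining registers have their gates
closed throughout.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{The simulation is correct}
Suppose for the moment that the depths of $a_0,a_1,a_2$ are at least
$0.9L$, and that depths compared in a test differ by at least $0.7L$. We
check the condition $s\ge2^{1.6D}$ of Lemma~\ref{lem:op}, for large $L$.
For an operation with one read, it follows from $s+w\ge2^{2.5D}$. The
only operation with two reads is the second half of doubling a depth
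$d$. The first half ends at time $\Omega(2^{2.5d}\cdot2^d)$, while
$1.6D\le3.2(d+C)$, so the condition holds here too. Thus doubling turns
$d$ into a depth within $3C$ of $2d$. A test identifies the shallower
register and changes its depth by at most $2C$.

Consider the error in each of the three depths, relative to its ideal
value. Enlarging $C$ if needed, this starts at no more than $C/L$, with
$\Lambda=L$. An instruction subjects each register to at most one test
and three doublings. It therefore adds at most $11C/\Lambda$ to the
relative error, and it at least doubles $\Lambda$. The total is at most
$23C/L$, which is at most $0.1$ for large $L$. The ideal depths in a
test are $2\Lambda$ and either $\Lambda$ or at least $4\Lambda$. So the
two suppositions hold by induction, and every test has the correct
outcome.

\paragraph{Convergence}
If $\ell(k)=\infty$, the controller makes infinitely many unit steps.
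At each arrival the controller part of $x_t$ is within $0.22$ of the
vertex, so $f_t$ does not converge.

If $\ell(k)<\infty$, the controller reaches the origin. Then $y_t\to0$,
and Eq.~\eqref{eq:xy} gives $x_t(z)\to0$ for the controller buckets.
Only the run gates are open. For each register and for the probe, $G$ is
therefore constant while $n\to\infty$, so $x_t\to0$. Finally
$f_t(\rf)\to\h$ and $f_t(\st)\to1$. Hence $f_t\to f^*$.

\paragraph{Self-calibration}
Under $f^*$ the starter is read as high and every target is the origin.
The expected excess clicks of each controller bucket are thus zero. The
registers, the probe and $\rf$ are shown only with CTR $\h$, and the
starter only with CTR $1$. So $f^*$ is self-calibrated for every $k$.

Every query also has a unique highest score under $f^*$. The starter
wins wherever it appears, the gate and payoff comparisons are strict,
the read gates are closed, and the remaining sensing queries have
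distinct bids. Hence $f_t\to f^*$ implies that $f_t$ eventually makes
the same selections as $f^*$.

\paragraph{Efficiency}
We obtain $I_k$ by splitting each query with more than one ad into two
copies, each of half the probability. The bids in the first copy are a
common multiple of the original bids, and those in the second are
unchanged. The two CTRs of each ad will average to its original CTR.
Every map selects in the same way on both copies. So neither
$\E_f[p\mid z]$ nor the law of the sequence $(f_t)$ changes.

Take a query of probability $\pi$ other than the payoff query. Triple
the bids in its first copy. In that copy, raise by $\sigma/2$ the CTR of
the ad that wins under $f^*$, and lower the others by $\sigma/2$. Make
the opposite changes in the second copy. As an exception, the starter's
CTR stays $1$ in both. Selecting ad $i$ on the pair contributes
\[
 2\pi b_i(p_i+\sigma/4)\ge2\pi b_if^*(z_i)
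 \qquad\text{or}\qquad
 2\pi b_i(p_i-\sigma/4)\le2\pi b_if^*(z_i)
\]
to $\EV$, for the winner and for a loser respectively. For the starter
the contribution is exactly $2\pi b_if^*(z_i)$. Since the winner
maximizes $b_if^*(z_i)$, it is the best choice on the pair.

For the payoff query, multiply the bids in the first copy by $S\ge1$.
There, give $\rf$ the CTR $\h+\sigma$ and $z^1$ the CTR $\h-\sigma$, and
exchange these in the second copy. Selecting $\rf$, as $f^*$ does,
contributes $\frac\rho2\bigl(S(\h+\sigma)+\h-\sigma\bigr)$. Selecting
$z^1$ contributes at most
$\frac\rho2\bigl(S(\h-\sigma)+\h+\sigma\bigr)$. So $f^*$ makes the best
choice on every pair, and is nice.

From time $t_1$ until the controller enters the last transition, we have
$x_t(z^1)\ge\frac34$, so $z^1$ wins the payoff pair. Each instruction
takes at least one round, so this period contains
$[t^*_k,t^*_k+\ell(k)]$. The other queries contribute an amount bounded
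independently of $S$ and $k$. A large constant $S$ therefore gives
Eq.~\eqref{eq:loss}.

All CTRs are within $\sigma$ of $f^*$. The input $k$ affects only the
two warm-up CTRs of $a_1$ and the probabilities of the solo queries of
$\st$ and $\rf$. These are computable from $k$, and all other data are
fixed rationals. \qed

\section{Sufficient Conditions}\label{sec:cond}

We recall two properties from~\cite{mm}.

\paragraph{\propE}
The average CTR of the candidates with a given bucket, bid and query
depends only on the bucket.

\paragraph{\propSI}
For each bucket $z$, the value $\E_f[p\mid z]$ is the same for all maps
$f$ under which it is defined.

\medskip
Ads that share a bucket, bid and query are shown equally often, so
\propE implies \propSI. Under \one, \propE guarantees that a nice map
exists~\cite[Thm.~3]{mm}. Table~\ref{tab:results} collects what we can
now say about convergence.

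\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|l|l|}
\hline
Mechanism & Procedure & Assumption & Convergence & \\
\hline
\all & batch & none & decidable in P & Sec.~\ref{sec:all}\\
\all & running & none & almost sure & Thm.~\ref{thm:all}\\
\one & running & \texttt{E1} or \texttt{SI} & almost sure &
 Thm.~\ref{thm:si}\\
\one & batch & nearly \texttt{E1} & PSPACE-complete &
 Thm.~\ref{thm:batch}\\
\one & running & nearly \texttt{E1}, nice & undecidable &
 Cor.~\ref{cor:neg}\\
\hline
\end{tabular}
\caption{Summary of results. ``Nearly \texttt{E1}'' means that the CTRs
within each bucket differ by at most a fixed positive tolerance. The
last row assumes an integer prior weight $w\ge40$.}
\label{tab:results}
\end{table}

\subsection{Properties that Imply Convergence}

\begin{theorem}\label{thm:si}
Under \one, if \propSI holds then running calibration converges almost
surely.
\end{theorem}

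\begin{proof}
Given the past, and given that bucket $z$ is shown, a click has
probability $\E_{f_t}[p\mid z]$. This is a constant by \propSI. If $z$
is shown infinitely often, $f_t(z)$ tends to that constant by the strong
law of large numbers. Otherwise $f_t(z)$ is eventually constant.
\end{proof}

The limit need not be efficient, because an unlucky bucket may stop
being shown.

\subsection{Negative Results}

Theorem~\ref{thm:si} has no analogue when its hypothesis holds only
approximately. This answers Q6 and Q7 in the negative for \one.

\begin{corollary}\label{cor:neg}
Fix an integer $w\ge40$ and any $\gamma>0$. Consider running calibration
under \one, on instances with $27$ buckets in which CTRs within a bucket
differ by at most $\gamma$ and a nice map $f^*$ is given.
\begin{enumerate}
\item[(a)] No algorithm distinguishes the instances on which
$f_t\to f^*$ with probability at least $0.99$ from those on which $f_t$
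fails to converge with probability at least $0.99$.
\item[(b)] There is no computable function $R$ such that, on every
instance $I$ of the first kind, with probability at least $\h$ we have
$\EV(f_t)=\EV(f^*)$ for all $t\ge R(I)$. This remains true for instances
in which $f^*$ produces no ties for the highest score.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $2\sigma\le\gamma$, and with $\delta$
so small that the factor in Eq.~\eqref{eq:loss} is below $1$. An
algorithm as in (a) would decide whether $\ell(k)<\infty$. Given $R$ as
in (b), Eq.~\eqref{eq:loss} at time $t^*_k+\ell(k)$ forces
$\ell(k)<R(I_k)$ whenever $\ell(k)$ is finite. Running the machine for
$R(I_k)$ steps would then decide whether it halts.
\end{proof}

\section{Discussion and Future Work}

The conditions of McMahan and Muralidharan can be weakened, but not to a
complete test for running calibration. Every decidable condition that
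guarantees convergence with probability at least $0.99$ must reject some
instances on which calibration succeeds with that probability. Knowing
that a nice map exists does not help, and neither does knowing the map.

Our instances are worst cases. They have a very large, though fixed,
number of queries. They use exact equalities between CTRs, and their
predictions eventually move within a very small range. The loss in
efficiency can be large because one valuable query depends on those
movements. We have not tried to minimize the number of buckets or the
prior weight.

The proof relies on two features of the auction. Bids let one bucket
measure the prediction of another, and a bucket that loses every query
keeps its prediction exactly. It would be interesting to know whether
convergence remains undecidable when all bids are equal. It would also
be useful to know how much exploration makes the long-run behavior
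predictable. Showing every bucket at a constant rate destroys the memory
used here, but we do not know whether it rules out every other
construction.

\end{document}
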